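\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\hA}{\widehat A}
\newcommand{\hB}{\widehat B}
\newcommand{\hC}{\widehat C}
\newcommand{\hL}{\widehat L}
\newcommand{\tY}{\widetilde Y}
\newcommand{\Sm}{\Sigma_{\min}}

\begin{document}
\title{\Large Optimal linear prediction with functional observations:\\ Exactly how much regularization you need}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

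\begin{abstract}
We determine how much regularization is needed to predict one random function linearly from another. Seo (2024) showed that the empirical mean square prediction error (MSPE) of a post-dimension reduction estimator converges to its minimal level when sample covariance operators converge at rate $T^{-1/2}$. That result requires a threshold $\tau_T$ of order at least $T^{-\gamma}$ and at most $O(T^\gamma)$ components, with $\gamma<1/2$. Under the same assumption on the data, we find the necessary and sufficient condition. Over processes with $C_{XY}=DC_{XX}^s$ for some bounded $D$, it is $\liminf T^s\tau_T>0$ if $1/2\le s<1$, and $T\tau_T\to\infty$ if $s=1$. The case $s=1/2$ covers every process, and $s=1$ means that a bounded optimal operator exists. No cap on the number of components is needed, and the same conditions are exact for ridge and Tikhonov regularization. For the out-of-sample MSPE, the exact condition is $\liminf T^{1/2}\tau_T>0$. We also prove convergence of forecasts of the next observation without a mixing condition or a bounded optimal operator; for the principal component estimator, this holds along a set of sample sizes of density one.

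\medskip\noindent\textbf{MSC 2020}: 60G25, 62R10.\\
\textbf{Keywords}: Linear prediction; functional data; principal components; regularization.
\end{abstract}

\section{Introduction}
This paper concerns linear prediction in a Hilbert space $\HH$ when no model is assumed for the data. The problem is basic to the analysis of functional time series; see, e.g., Bosq (2000, 2007), Aue et al.\ (2015) and H\"ormann and Kidzi\'nski (2015).

Let $\{Y_t,X_t\}_{t\ge1}$ be a stationary sequence of mean-zero random elements of $\HH$. The MSPE of a bounded linear operator $B$ and its empirical counterpart are
\[
L(B)=\E\|Y_t-BX_t\|^2,\qquad \hL(B)=\frac1T\sum_{t=1}^T\|Y_t-BX_t\|^2 .
\]
Write $\Sm=\inf_BL(B)$. An operator attaining the infimum is called an optimal linear prediction operator (OLPO). If $\HH=\mathbb R$, an OLPO exists, and the law of large numbers is enough for least squares to attain $\Sm$ in the limit. In infinite dimensions an OLPO may not exist, and least squares must be regularized.

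Seo (2024, Theorem 3.1) considered the regression of $Y_t$ on the leading principal components of $X_t$, retained up to the last sample eigenvalue gap of size at least $\tau_T$. The resulting estimator $\hA$ satisfies $\hL(\hA)\to_p\Sm$ if the sample covariance operators are $\sqrt T$-consistent and both $\tau_T^{-1}$ and the number of components are $O(T^\gamma)$ for some $\gamma<1/2$. The proof uses a bounded OLPO. Estimators without dimension reduction were left for future work.

How much of this is needed? We give an exact answer. When an OLPO exists, the conclusion is guaranteed if and only if $T\tau_T\to\infty$, which doubles the admissible exponent. When existence is not assumed, it is guaranteed if and only if $\liminf T^{1/2}\tau_T>0$. These are the endpoints of a scale of exact thresholds $T^{-s}$. The cap on the number of components plays no role, and ridge and Tikhonov estimators have the same thresholds.

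We then turn to data outside the sample. The exact condition for $L(\hA)\to_p\Sm$ is $\liminf T^{1/2}\tau_T>0$, and without a cap the existence of an OLPO does not relax it. Thus the empirical MSPE can converge to $\Sm$ while the true MSPE is unbounded. We also treat the forecast $\hA X_{T+1}$, where $X_{T+1}$ depends on the sample and no mixing condition is available. Finally, we show that no estimator works if only second moments are assumed, even for independent observations.

Section \ref{s2} describes the optimal predictor, and Section \ref{s3} states the main theorem. Section \ref{s4} contains the out-of-sample results and other extensions, and Section \ref{s5} concludes. All proofs are in the Appendix.

\section{Optimal linear prediction in Hilbert space}\label{s2}
\subsection{Preliminaries}
The space $\HH$ is real, separable and infinite dimensional. We write $\|\cdot\|_\infty$ and $\|\cdot\|_2$ for the operator and Hilbert--Schmidt norms, and $x\otimes y$ for the map $z\mapsto\langle x,z\rangle y$. For sequences $U,V$ in $\HH$, put
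\[
\langle U,V\rangle_T=\frac1T\sum_{t=1}^T\langle U_t,V_t\rangle,\qquad \|U\|_T^2=\langle U,U\rangle_T,\qquad \hC_{UV}=\frac1T\sum_{t=1}^TU_t\otimes V_t .
\]
Throughout, $\{Y_t,X_t\}$ is mean-zero, square integrable and weakly stationary. We set $C_{XY}=\E[X_t\otimes Y_t]$, define $C_{XX}$ and $C_{YY}$ likewise, and abbreviate $C=C_{XX}\ne0$ and $\hC=\hC_{XX}$. The eigenpairs of $C$ and $\hC$ are $(\lambda_j,v_j)$ and $(\hat\lambda_j,\hat v_j)$, with eigenvalues in decreasing order and padded with zeros if necessary. Sums over eigenpairs include only positive eigenvalues. We use Weyl's inequality $\sup_j|\hat\lambda_j-\lambda_j|\le\|\hC-C\|_\infty$ without further comment.

\subsection{Linear prediction in $\HH$}
The scores $\xi_{tj}=\lambda_j^{-1/2}\langle X_t,v_j\rangle$ are orthonormal. Put $g_j=\E[\xi_{tj}Y_t]$, so that $\sum_j\|g_j\|^2\le\E\|Y_t\|^2$ by Bessel's inequality. Define
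\begin{equation}\label{olp}
\tY_t=\sum_j\xi_{tj}g_j,\qquad \varepsilon_t=Y_t-\tY_t,\qquad G=\sum_jv_j\otimes g_j,\qquad A_k=\sum_{j\le k}\lambda_j^{-1/2}v_j\otimes g_j .
\end{equation}
The first series converges in mean square, and its partial sums are $A_kX_t$. Also $C_{XY}=GC^{1/2}$. Since $\E[\xi_{tj}\varepsilon_t]=0$ for all $j$,
\begin{equation}\label{pyth}
L(B)=\E\|\varepsilon_t\|^2+\|BC^{1/2}-G\|_2^2 .
\end{equation}
Hence $L(A_k)\downarrow\E\|\varepsilon_t\|^2=\Sm$, and we call $\tY_t$ the optimal linear predictor. Identity \eqref{pyth} is Proposition 2.1 of Seo (2024), where it is derived from the factorization of Baker (1973).

The predictor $\tY_t$ always exists, but an OLPO need not. For example, if $C$ has infinite rank and $g_j=\lambda_j^{1/2}u$ with $u\ne0$, an OLPO would map every $v_j$ to $u$, which no bounded operator does. We grade the possibilities by the condition
\begin{equation}\label{source}
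C_{XY}=DC^s\quad\text{for some bounded operator }D,\qquad s\in[1/2,1].
\end{equation}
For $s=1/2$ it always holds, with $D=G$. For $s=1$ it is equivalent to the existence of an OLPO. The intermediate cases are source conditions of the kind used for inverse problems (Engl et al., 1996; Mollenhauer et al., 2022).

\section{Estimation}\label{s3}
For weights $q_j\in[0,1]$, consider
\begin{equation}\label{est}
\hA=\hC_{XY}\hC_q^{-1},\qquad \hC_q^{-1}=\sum_jq_j\hat\lambda_j^{-1}\hat v_j\otimes\hat v_j .
\end{equation}

\begin{assumption}[Regularization rule]\label{a1}
The constants $\tau_T>0$ tend to zero, and one of the following rules is used.
\begin{itemize}
\item[(E)] $q_j=1\{j\le k_T\}$, where $k_T=\max\{j:\hat\lambda_j\ge\hat\lambda_{j+1}+\tau_T\}\wedge K_T$ and $\max\emptyset=0$. The cap $K_T\in\mathbb N\cup\{\infty\}$ is nonrandom and tends to infinity; $K_T\equiv\infty$ is allowed.
\item[(F)] $q_j=\varphi_T(\hat\lambda_j)$ for a nonrandom Borel function $\varphi_T:(0,\infty)\to[0,1]$ with $1-\tau_T/\lambda\le\varphi_T(\lambda)\le\lambda/\tau_T$.
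\end{itemize}
\end{assumption}

Rule (E) is the elbow-like rule of Seo (2024) without its growth restrictions. That paper sets $\max\emptyset=1$, which under Assumption \ref{a2} matters only with vanishing probability. Rule (F) includes ridge regularization, $\lambda/(\lambda+\tau_T)$; Tikhonov regularization, $\lambda^2/(\lambda^2+\tau_T^2)$; spectral cut-off, $1\{\lambda\ge\tau_T\}$; and gradient flow, $1-e^{-\lambda/\tau_T}$.

Our assumption on the data is that of Seo (2024). It holds, for example, for iid sequences with finite fourth moments.

\begin{assumption}[Rate of convergence]\label{a2}
Each of $\hC_{YY}-C_{YY}$, $\hC-C$ and $\hC_{XY}-C_{XY}$ has operator norm $O_p(T^{-1/2})$.
\end{assumption}

Let $\mathcal P_s$ be the class of processes satisfying Assumption \ref{a2} and \eqref{source}. In particular, $\mathcal P_{1/2}$ consists of all processes satisfying Assumption \ref{a2}.

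\begin{definition}
For an estimator $\hB$ computed from the first $T$ observations, consider the properties
\[
\text{(P1)}\ \ \hL(\hB)\to_p\Sm,\qquad
\text{(P2)}\ \ L(\hB)\to_p\Sm,\qquad
\text{(P3)}\ \ \|\hB X_{T+1}-\tY_{T+1}\|\to_p0 .
\]
Following Seo (2024), we call $\hB$ an asymptotically OLPO if (P1) holds.
\end{definition}

In (P2), the function $L$ is evaluated at $\hB$, which gives the MSPE on an independent observation. Our main result characterizes (P1).

\begin{theorem}\label{main}
Let Assumption \ref{a1} hold and let $s\in[1/2,1]$. Then $\hA$ is an asymptotically OLPO for every process in $\mathcal P_s$ if and only if
\begin{equation}\label{cond}
\liminf_{T\to\infty}T^s\tau_T>0\quad\text{when }s<1,\qquad\qquad T\tau_T\to\infty\quad\text{when }s=1 .
\end{equation}
Under \eqref{cond}, also $\|\hA X-\tY\|_T\to_p0$ on $\mathcal P_s$. If $\liminf T^s\tau_T=0$, then (P1), (P2) and (P3) all fail for some iid process in $\mathcal P_s$ with finite fourth moments.
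\end{theorem}

\begin{remark}
The case $s=1/2$ contains Theorem 3.1 of Seo (2024) and shows that the bounded OLPO used in its proof is unnecessary. For $\tau_T=T^{-\gamma}$, the valid range is exactly $0<\gamma\le1/2$ in general, and exactly $0<\gamma<1$ when an OLPO exists. A cap is never needed for (P1), and no diverging cap, however slow, enlarges these ranges. The result for rule (F) settles the question about ridge and Tikhonov estimators in Section 4.3 of that paper.
\end{remark}

\begin{remark}
Other related results use more structure. For independent data, Lin et al.\ (2020) and Mollenhauer et al.\ (2022) obtain rates for spectral estimators under boundedness or tail conditions. D\"orsek (2026) proves prediction consistency of ridge regression in an iid linear model with a scalar response, fourth moments and $T\tau_T^2\to\infty$. Mas and Roche (2026) derive minimax rates for functional autoregressions under moment and regularity conditions. Theorem \ref{main} gives no rates, but it needs no model and its condition is necessary as well as sufficient.
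\end{remark}

\section{Discussions and extensions}\label{s4}
\subsection{A more general result}
Sufficiency in Theorem \ref{main} comes from a sample version of \eqref{pyth}, valid for every estimator whose norm does not grow too quickly.

\begin{proposition}\label{gen}
Let \eqref{source} hold and let $0<\delta_T\to0$. Suppose that $\|\hC-C\|_\infty$ and $\|\hC_{XY}-C_{XY}\|_\infty$ are $O_p(\delta_T)$, and that $\|\hC_{YY}-C_{YY}\|_\infty\to_p0$. Let $\hB$ be any random bounded operator such that $\delta_T^s\|\hB\|_\infty$ is $O_p(1)$ if $s<1$, and $o_p(1)$ if $s=1$. Then
\begin{equation}\label{emp}
\hL(\hB)=\Sm+(1+o_p(1))\|\hB X-\tY\|_T^2+o_p(1).
\end{equation}
If also $\hL(\hB)\le\hL(B)+o_p(1)$ for each fixed finite rank $B$, then (P1) holds and $\|\hB X-\tY\|_T\to_p0$.
\end{proposition}

Together with Lemma \ref{filter}, this shows that \eqref{cond} suffices for any data-driven number of components $k_T\to_p\infty$ with $\hat\lambda_{k_T}\ge\tau_T$. It also shows that, if the rate in Assumption \ref{a2} is only $T^{-\beta}$, then \eqref{cond} remains sufficient with $T^{2\beta s}$ in place of $T^s$.

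\subsection{Out-of-sample MSPE}
\begin{theorem}\label{out}
Under Assumption \ref{a1}, $\hA$ satisfies (P2) for every process in $\mathcal P_{1/2}$ if and only if $\liminf T^{1/2}\tau_T>0$.

Suppose that this condition fails and that the rule is (F), or (E) with $K_T/T^{1/2}\to\infty$. Then there is a bounded, strictly stationary process in $\mathcal P_1$ for which $L(\hA)$ is not bounded in probability.
\end{theorem}

Take $\tau_T=T^{-\gamma}$ with $1/2<\gamma<1$ and no cap. For the process in Theorem \ref{out}, $\hA$ is an asymptotically OLPO by Theorem \ref{main}, although its true MSPE is unbounded. Property (P1) alone therefore does not justify an estimator for prediction. In the range considered by Seo (2024), both (P1) and (P2) hold.

\subsection{Forecasting the next observation}
Property (P2) does not by itself give (P3), because $X_{T+1}$ may depend strongly on the sample. The difficult case is the one without an OLPO, where $\|\hA\|_\infty$ cannot stay bounded.

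\begin{theorem}\label{fore}
Let Assumptions \ref{a1} and \ref{a2} hold.
\begin{itemize}
\item[(i)] If an OLPO exists and $\liminf T^{1/2}\tau_T>0$, then $\hA$ satisfies (P3).
\end{itemize}
In (ii) and (iii), an OLPO need not exist, the process is strictly stationary, and $\tau_T=cT^{-\gamma}$ with $c>0$ and $0<\gamma<1/2$.
\begin{itemize}
\item[(ii)] The ridge estimator $\hC_{XY}(\hC+\tau_T)^{-1}$ satisfies (P3).
\item[(iii)] Under rule (E) with $\liminf K_T\tau_T>0$, we have $\|(\hA-A_{k_T})X_{T+1}\|\to_p0$. Moreover, (P3) holds along a nonrandom set of sample sizes of asymptotic density one. It holds along all sample sizes if the series for $\tY_1$ in \eqref{olp} converges almost surely.
\end{itemize}
\end{theorem}

By the martingale convergence theorem, the last condition holds when the scores are independent, for example when $X_1$ is Gaussian. By Theorem \ref{main}, (P3) can fail for both estimators whenever $\gamma>1/2$.

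\begin{remark}
The closest earlier result is Theorem 2 of H\"ormann and Kidzi\'nski (2015). It gives (P3) for spectral cut-off with $T^{1/2}\tau_T\to\infty$, assuming a bounded regression operator and $L^4$-$m$-approximable data. Part (i) is a modest extension of it. Parts (ii) and (iii) dispense with both assumptions and need a different argument. We use the stability of the estimator under changes of the sample, an idea developed by Bousquet and Elisseeff (2002) and, for mixing data, by Mohri and Rostamizadeh (2010). In place of mixing, we shift the estimation window at finitely many time scales and apply Assumption \ref{a2} at each. The contour integrals in (iii) are a standard tool in functional regression (Cardot et al., 2007).
\end{remark}

\subsection{Requirement of a convergence rate}
H\"ormann and Kidzi\'nski (2015) explain why their argument cannot be based on second moments and the ergodic theorem alone. The next result shows that no other estimator can avoid the obstacle.

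\begin{proposition}\label{imp}
Fix any sequence of estimators $\hB$ and any one of (P1), (P2) and (P3). That property fails for some iid process which has $\|Y_t\|=1$, $\E\|X_t\|^2<\infty$ and an OLPO.
\end{proposition}

The proof combines rare large observations, in the spirit of Bahadur and Savage (1956), with a diagonal argument of the type used by Nobel (1999) for ergodic processes.

\subsection{Dimension reduction of the target variable}
Section 4.4 of Seo (2024) allows $Y_t$ to be projected as well, under an additional condition, and leaves its verification for the eigenvectors of $\hC_{YY}$ to future work. For that choice, no additional condition is needed.

\begin{corollary}\label{target}
Let Assumption \ref{a1} and \eqref{cond} hold. Let $\widehat\Pi$ project onto the leading $\ell_T$ eigenvectors of $\hC_{YY}$, where $\ell_T\to\infty$ at any rate. Then $\widehat\Pi\hA$ is an asymptotically OLPO for every process in $\mathcal P_s$.
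\end{corollary}

\section{Concluding remarks}\label{s5}
Under $\sqrt T$-consistency of the sample covariance operators, the critical amount of regularization is $T^{-s}$ for the empirical MSPE and $T^{-1/2}$ for the out-of-sample MSPE. Two questions about forecasting without an OLPO remain open. We do not know whether Theorem \ref{fore}(ii) holds at $\gamma=1/2$, or whether the exceptional sample sizes in Theorem \ref{fore}(iii) can actually occur.

\appendix
\section{Mathematical proofs}
We often write $\tau$ for $\tau_T$. The symbol $\lesssim$ hides constants that do not depend on $T$. Fix an orthonormal basis $\{f_i\}$ of $\HH$, and let $P_k$ project onto its first $k$ elements. The variables $\zeta_t$ are iid fair signs, independent of the other ingredients of each example.

An array $N_{T,k}$ is \emph{negligible} if $\lim_k\limsup_T\PP(|N_{T,k}|>\eta)=0$ for all $\eta>0$. A sequence bounded in absolute value by a negligible array is $o_p(1)$. By Markov's inequality, $\|U^{(k)}\|_T$ is negligible whenever $\sup_t\E\|U_t^{(k)}\|^2\to0$.

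\subsection{Useful lemmas}
Put $r_T=\max_j\hat\lambda_j(1-q_j)$, $\widehat Q=\sum_jq_j\hat v_j\otimes\hat v_j$ and $\hA[U]=\hC_{XU}\hC_q^{-1}$. Both rules in Assumption \ref{a1} satisfy $q_j\le\hat\lambda_j/\tau$, so $\|\hC_q^{-1}\|_\infty\le1/\tau$.

\begin{lemma}\label{filter}
Let $0\le q_j\le\min\{1,\hat\lambda_j/\tau\}$ for all $j$. For every sequence $U$,
\begin{equation}\label{norm}
\tau\|\hA[U]\|_2^2\le\|U\|_T\,\|\hA[U]X\|_T\le\|U\|_T^2 .
\end{equation}
For every Hilbert--Schmidt $B$, we have $\hA=B\widehat Q+\hA[Y-BX]$ and
\begin{equation}\label{fit}
\|B(I-\widehat Q)X\|_T\le r_T^{1/2}\|B\|_2,\qquad \hL(\hA)^{1/2}\le\hL(B)^{1/2}+r_T^{1/2}\|B\|_2 .
\end{equation}
\end{lemma}

\begin{proof}
The sample scores $\hat\xi_{tj}=\hat\lambda_j^{-1/2}\langle X_t,\hat v_j\rangle$ are orthonormal under averaging over $t$. With $h_j=T^{-1}\sum_t\hat\xi_{tj}U_t$, we have $\hA[U]X_t=\sum_jq_j\hat\xi_{tj}h_j$. Thus $U\mapsto\hA[U]X$ is a combination of mutually orthogonal projections with coefficients in $[0,1]$. Both this map and $U\mapsto U-\hA[U]X$ are therefore contractions for $\|\cdot\|_T$. Moreover,
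\[
\tau\|\hA[U]\|_2^2=\sum_j\tau q_j^2\hat\lambda_j^{-1}\|h_j\|^2\le\sum_jq_j\|h_j\|^2=\langle U,\hA[U]X\rangle_T,
\]
which gives \eqref{norm}. Next, $\hA[BX]=B\widehat Q$ and $\|B(I-\widehat Q)X\|_T^2=\sum_j\hat\lambda_j(1-q_j)^2\|B\hat v_j\|^2\le r_T\|B\|_2^2$. Finally, with $U=Y-BX$, we have $Y-\hA X=(U-\hA[U]X)+B(I-\widehat Q)X$. This proves \eqref{fit}.
\end{proof}

The next lemma describes a family of iid examples. Take a unit vector $u$, a vector $a=\sum_ia_if_i\in\HH$ with all $a_i>0$, summable $d_i\ge0$, and $p_i>0$ with $\sum_ip_i\le1/2$. Let $Z_t$ be iid, equal to each of $\pm(d_i/p_i)^{1/2}f_i$ with probability $p_i/2$, and zero otherwise. Define
\begin{equation}\label{family}
Y_t=\zeta_tu,\qquad X_t=\zeta_ta+Z_t .
\end{equation}

\begin{lemma}\label{iid}
Consider \eqref{family} in either of the following cases.
\begin{itemize}
\item[(i)] Some $d_i$ is zero. Then an OLPO exists and $\Sm=0$.
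\item[(ii)] All $d_i$ lie in $(0,1]$ and $a_i=2^{-i}d_i^s$, where $s\in[1/2,1]$. Then \eqref{source} holds and $\Sm\ge3/4$.
\end{itemize}
In both cases, each of (P2) and (P3) implies $\hB a\to_p(1-\Sm)u$.
\end{lemma}

\begin{proof}
With $\Delta=\sum_id_if_i\otimes f_i$, we have $C=a\otimes a+\Delta$, $C_{XY}=a\otimes u$ and
\[
L(B)=\|u-Ba\|^2+\sum_id_i\|Bf_i\|^2 .
\]
In case (i), $L(a_i^{-1}f_i\otimes u)=0$. In case (ii), $\sigma=\sum_ia_i^2/d_i\le1/3$, and the Cauchy--Schwarz inequality gives
\[
L(B)\ge\|u-Ba\|^2+\frac{\|Ba\|^2}{\sigma}=\frac1{1+\sigma}+\frac{1+\sigma}{\sigma}\Big\|Ba-\frac{\sigma}{1+\sigma}u\Big\|^2 .
\]
If $\sigma_k$ is the $k$th partial sum of $\sigma$, the operator $(1+\sigma_k)^{-1}\sum_{i\le k}(a_i/d_i)f_i\otimes u$ has MSPE $1/(1+\sigma_k)$. So $\Sm=1/(1+\sigma)\ge3/4$.

In both cases, $L(B)-\Sm\ge\|Ba-(1-\Sm)u\|^2$, which proves the claim about (P2). Taking $B=A_k$ and letting $k\to\infty$ shows that $\tY_t=(1-\Sm)Y_t$ on $\{Z_t=0\}$. The claim about (P3) follows, since $\{Z_{T+1}=0\}$ is independent of the sample and has probability at least $1/2$.

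It remains to verify \eqref{source} in case (ii). It is enough to find $b'$ with $a=C^sb'$, since then $D=b'\otimes u$ works. We have $a=\Delta^sb$ with $b=\sum_i2^{-i}f_i$. If $s=1$, use $Cb=(1+\langle a,b\rangle)a$. If $s<1$, put $b_x=(\Delta+x)^{-1}a$ for $x>0$. Then $(C+x)b_x=(1+\langle a,b_x\rangle)a$, so
\[
\|(C+x)^{-1}a\|^2\le\|(\Delta+x)^{-1}a\|^2 .
\]
Integrate against $x^{1-2s}dx$ and use $\int_0^\infty x^{1-2s}(\lambda+x)^{-2}dx=c_s\lambda^{-2s}$, where $0<c_s<\infty$. This yields $\sum_j\lambda_j^{-2s}\langle a,v_j\rangle^2\le\|b\|^2$. As $C$ is injective, $a$ lies in the range of $C^s$.
\end{proof}

For the last lemma, put $W=(C+\tau)^{1/2}$. Let $\mathcal N$ be the set of compact, self-adjoint, nonnegative operators $M$ with $\|M-C\|_\infty\le\tau/16$.

\begin{lemma}\label{chain}
Let $\{X_t\}$ be strictly stationary with $\|\hC-C\|_\infty=O_p(T^{-1/2})$, and let $\tau=cT^{-\gamma}$ with $0<\gamma<1/2$. For each $T$, let $\Phi$ be a nonrandom map from $\mathcal N$ to the Hilbert--Schmidt operators from $\HH$ into some separable Hilbert space. Set $\Phi=0$ outside $\mathcal N$. Suppose that $\Phi(C)=0$ and
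\begin{equation}\label{lip}
\|\{\Phi(M)-\Phi(M')\}W\|_2\lesssim\tau^{-1}(\log T)^2\|M-M'\|_\infty\qquad\text{uniformly over }M,M'\in\mathcal N .
\end{equation}
Then $\|\Phi(\hC)X_{T+1}\|\to_p0$.
\end{lemma}

\begin{proof}
Extend the process to $t\in\mathbb Z$ and put $M_t=T^{-1}\sum_{l=t-T}^{t-1}X_l\otimes X_l$. By stationarity, the family
\begin{equation}\label{tight}
n^{-1/2}\Big\|\sum_{l=m}^{m+n-1}(X_l\otimes X_l-C)\Big\|_\infty,\qquad m\in\mathbb Z,\ n\ge1,
\end{equation}
is tight. It remains tight when $m$ and $n$ are random and independent of the process.

Fix an integer $p>1/(1-2\gamma)$ and let $b=\lceil T^{1/p}\rceil$, so that $T\le b^p\le2^pT$. Draw $\theta$ uniformly from $\{0,\dots,b^p-1\}$, independently of the process. For $0\le i\le p$, put $\theta_i=b^i\lfloor\theta/b^i\rfloor$ and $M^{(i)}=M_{\theta_i}$, and let $M^{(p+1)}=C$. Then
\[
\Phi(M_\theta)X_\theta=\sum_{i=0}^p\Psi_iX_\theta,\qquad \Psi_i=\Phi(M^{(i)})-\Phi(M^{(i+1)}).
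\]
The left side has the law of $\Phi(\hC)X_{T+1}$. Since $p$ is fixed, it suffices to treat each summand.

Each $M^{(i)}$ with $i\le p$ has the law of $\hC$, so all of them lie in $\mathcal N$ with probability tending to one. For $i<p$, $T(M^{(i)}-M^{(i+1)})$ is a difference of two centered sums as in \eqref{tight}, each of length $\theta_i-\theta_{i+1}<b^{i+1}$. Hence
\[
\|M^{(i)}-M^{(i+1)}\|_\infty^2=O_p(b^{i+1}/T^2).
\]
This also holds for $i=p$, because $b^{p+1}\ge T$.

Condition on the process and on $\theta_i$. Then $\Psi_i$ is fixed, and $\theta$ is uniform on the $b^i$ consecutive times starting at $\theta_i$. Let $\Gamma_i$ be the average of $X_l\otimes X_l$ over those times. By \eqref{tight}, $\|\Gamma_i-C\|_\infty=O_p(b^{-i/2})$. Also $\Gamma_i\le(1+\tau^{-1}\|\Gamma_i-C\|_\infty)W^2$. By \eqref{lip}, the conditional mean of $\|\Psi_iX_\theta\|^2$ is therefore
\[
\operatorname{tr}(\Psi_i\Gamma_i\Psi_i^*)=O_p\Big(\Big(1+\frac{b^{-i/2}}{\tau}\Big)\frac{b^{i+1}\log^4T}{T^2\tau^2}\Big)=O_p\Big(b\Big(\frac1{T\tau^2}+\frac1{T^{3/2}\tau^3}\Big)\log^4T\Big).
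\]
This is $O_p(T^{1/p+2\gamma-1}\log^4T)=o_p(1)$. The conditional Markov inequality completes the proof.
\end{proof}

\subsection{Proofs of the theoretical results}
\begin{proof}[Proof of Proposition \ref{gen}]
Let $U^{(k)}=P_k(Y-A_kX)$. For fixed $k$, $\|U^{(k)}\|_T^2$ is a function of the three sample covariance operators that is continuous in operator norm. It therefore converges in probability to $\E\|U_1^{(k)}\|^2$. Since $U_t^{(k)}\to\varepsilon_t$ in mean square, uniformly in $t$, we obtain $\|\varepsilon\|_T^2\to_p\Sm$.

Fix a unit vector $u$, write $\delta=\delta_T$, and put
\[
\beta=(C+\delta)^{-1}C_{XY}^*u,\qquad e_t=\langle Y_t,u\rangle-\langle X_t,\beta\rangle .
\]
By dominated convergence,
\begin{equation}\label{res}
\E(e_t-\langle\varepsilon_t,u\rangle)^2=\sum_j\Big(\frac{\delta}{\lambda_j+\delta}\Big)^2\langle g_j,u\rangle^2\to0 .
\end{equation}
By \eqref{source},
\[
\delta^{2-2s}\|\beta\|^2=\sum_j\Big(\frac{\delta^{1-s}\lambda_j^s}{\lambda_j+\delta}\Big)^2\langle D^*u,v_j\rangle^2 .
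\]
Each fraction is at most one, and it tends to zero if $s<1$. Thus $\delta(1+\|\beta\|)$ is $o(\delta^s)$ if $s<1$, and $O(\delta)$ if $s=1$. Now
\[
m_T:=\frac1T\sum_te_tX_t=(\hC_{XY}-C_{XY})^*u+\delta\beta-(\hC-C)\beta
\]
has norm $O_p(\delta(1+\|\beta\|))$. In either case, $\|m_T\|\,\|\hB\|_\infty\to_p0$. By \eqref{res} and the Cauchy--Schwarz inequality,
\[
\frac1T\sum_t\langle\varepsilon_t,u\rangle\langle\hB X_t,u\rangle=\langle\hB m_T,u\rangle+o_p(1)\|\hB X\|_T=o_p(1)(1+\|\hB X\|_T).
\]
Sum this over $u=f_1,\dots,f_k$. The remaining coordinates contribute at most $\|(I-P_k)\varepsilon\|_T\|\hB X\|_T$ to $\langle\varepsilon,\hB X\rangle_T$, and the first factor is negligible. Therefore
\begin{equation}\label{orth}
\langle\varepsilon,\hB X\rangle_T=o_p(1)(1+\|\hB X\|_T).
\end{equation}
This applies also to each fixed $A_k$. As $\|\tY-A_kX\|_T$ is negligible, $\langle\varepsilon,\tY\rangle_T\to_p0$.

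Put $\rho=\|\hB X-\tY\|_T$, so that $\|\hB X\|_T\le\rho+O_p(1)$. Then
\[
\hL(\hB)=\|\varepsilon\|_T^2+\rho^2-2\langle\varepsilon,\hB X-\tY\rangle_T=\Sm+\rho^2+o_p(1)(1+\rho^2),
\]
which is \eqref{emp}. Under the additional hypothesis, the bound $\hL(A_k)^{1/2}\le\|\varepsilon\|_T+\|\tY-A_kX\|_T$ gives $\hL(\hB)\le\Sm+o_p(1)$. By \eqref{emp}, $\rho\to_p0$ and (P1) holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Sufficiency.} We first show that $r_T\to_p0$. Under (F), $r_T\le\tau$. Under (E), $r_T=\hat\lambda_{k_T+1}$. Given $\eta\in(0,\lambda_1)$, let $j$ be the last index with $\lambda_j\ge\eta$. Then $\lambda_j>\lambda_{j+1}$. With probability tending to one, we thus have $k_T\ge j$ and $r_T\le\hat\lambda_{j+1}<\eta$.

By \eqref{fit}, $\hL(\hA)\le\hL(B)+o_p(1)$ for each fixed finite rank $B$. By \eqref{norm}, $\|\hA\|_\infty=O_p(\tau^{-1/2})$. Under \eqref{cond}, Proposition \ref{gen} applies with $\delta_T=T^{-1/2}$.

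\emph{Necessity when $\liminf T^s\tau_T=0$.} Choose $T_1<T_2<\cdots$ with $T_j^s\tau_{T_j}\le32^{-j}$ and, under (E), $K_{T_j}\ge j$. Use \eqref{family} with
\[
p_j=2^{-j-1}T_j^{-1},\qquad d_j=2^{-j}T_j^{-1/2},\qquad a_j=2^{-j}d_j^s .
\]
Then $\E\|Z_t\|^4=\sum_jd_j^2/p_j<\infty$, so Assumption \ref{a2} holds. By Lemma \ref{iid}, the process belongs to $\mathcal P_s$ and $\Sm\ge3/4$.

Let $T=T_j$. With probability at least $1-T\sum_{i\ge j}p_i\ge1-2^{-j}$, all of $Z_1,\dots,Z_T$ lie in the span of $f_1,\dots,f_{j-1}$. On this event, $\hC$ has rank at most $j$, and $B=a_j^{-1}f_j\otimes u$ has $\hL(B)=0$. Under (E), the cap is inactive and every gap with index above $k_T$ is below $\tau$. Summing these gaps gives $r_T\le j\tau$, a bound that also holds under (F). Since $a_j^2\ge16^{-j}T^{-s}$, \eqref{fit} gives
\[
\hL(\hA)\le j\tau/a_j^2\le j2^{-j}.
\]
So (P1) fails. The proportion of $t\le T$ with $Z_t=0$ converges to a limit of at least $1/2$, and each such $t$ has squared error $\|u-\hA a\|^2$. Hence $\hA a\to_pu$ along $T_j$. By Lemma \ref{iid}, (P2) and (P3) fail too.

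\emph{Necessity when $s=1$ and $\liminf T\tau_T<\infty$.} Choose $c_0>0$ and a sequence $T_j$ with $T_j\tau_{T_j}\le c_0$, $T_j\ge16jT_{j-1}$ and, under (E), $K_{T_j}\ge j$. Let $n_j$ be the power of two in $[2T_j,4T_j)$. Let $\theta_j$ be uniform on $\{0,\dots,2n_j-1\}$, with $\theta_j\equiv\theta_i\pmod{2n_i}$ for $i<j$. Such variables are obtained by reading their binary digits from one sequence of fair bits. Define
\[
S_{tj}=(-1)^{\lfloor(t+\theta_j)/n_j\rfloor},\qquad a_j^2=2c_0/T_j,\qquad Y_t=\zeta_tf_1,\qquad X_t=\zeta_t\sum_ja_jS_{tj}f_j .
\]
The vector $(S_{t1},\dots,S_{tj})$ is a function of $t+\theta_j$ modulo $2n_j$, so the process is strictly stationary. For $i<l$, the sequence $S_{\cdot l}$ is constant on each period of $S_{\cdot i}$ that starts at a time $t\equiv-\theta_i\pmod{2n_i}$. Complete periods cancel, and thus for all $T$,
\begin{equation}\label{wave}
\Big|\sum_{t\le T}S_{ti}\Big|\le n_i,\qquad\Big|\sum_{t\le T}S_{ti}S_{tl}\Big|\le2n_i\quad(i<l).
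\end{equation}
It follows that $C_{XY}=0$, $C=\sum_ia_i^2f_i\otimes f_i$ and $\Sm=1$. Moreover, $\hC_{YY}=C_{YY}$ and
\[
\|\hC_{XY}\|_2^2+\|\hC-C\|_2^2\lesssim\sum_i\frac1{T_i}\min\Big\{1,\frac{T_i^2}{T^2}\Big\}=\frac1T\sum_i\min\Big\{\frac T{T_i},\frac{T_i}T\Big\}\lesssim\frac1T,
\]
because $T_i$ grows at least geometrically. So the process belongs to $\mathcal P_1$.

Let $T=T_j$. With probability at least $1/2$, $S_{tj}$ is constant for $1\le t\le T$. On this event, the same is true of $S_{ti}$ for all $i>j$, so $\hat\lambda_{j+1}=0$. By \eqref{wave}, the matrix $(T^{-1}\sum_tS_{ti}S_{tl})_{i,l\le j}$ has unit diagonal and off-diagonal entries of size at most $8T_{j-1}/T_j\le1/(2j)$. Its eigenvalues are at least $1/2$. The min-max principle then gives $\hat\lambda_j\ge a_j^2/2\ge\tau$. Thus $r_T=0$ under (E), and $r_T\le a_j^2/2$ under (F). The operator $B=S_{1j}a_j^{-1}f_j\otimes f_1$ has $\hL(B)=0$, so \eqref{fit} gives $\hL(\hA)\le1/2$. Hence (P1) fails.
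\end{proof}

\begin{proof}[Proof of Theorem \ref{out}]
Suppose that $\liminf T^{1/2}\tau_T>0$, so $\|\hC-C\|_\infty=O_p(\tau)$. By Theorem \ref{main} with $s=1/2$, $\|(\hA-A_k)X\|_T$ is negligible. Put $U=Y-A_kX$. Lemma \ref{filter} gives
\[
\hA-A_k=\hA[U]-A_k(I-\widehat Q).
\]
By \eqref{fit} and $r_T\to_p0$, $\|\hA[U]X\|_T$ is negligible. Since $\E\|U\|_T^2\le\E\|Y_1\|^2$ for every $k$, \eqref{norm} shows that $\tau\|\hA[U]\|_2^2$ is negligible. The same is then true of $\tau\|\hA-A_k\|_2^2$. Consequently,
\[
\|(\hA-A_k)C^{1/2}\|_2^2\le\|(\hA-A_k)X\|_T^2+\|\hC-C\|_\infty\|\hA-A_k\|_2^2
\]
is negligible. As $\|A_kC^{1/2}-G\|_2\to0$, (P2) follows from \eqref{pyth}. Necessity on $\mathcal P_{1/2}$ is part of Theorem \ref{main}.

For the last assertion, we select increasing sample sizes $T_j\ge2$ and put $m_j=\lceil T_j^{1/2}\rceil$ and $\pi_j=2^{-j}/m_j$. Since $\liminf T^{1/2}\tau_T=0$, we can choose them recursively so that, with $T_0=1$,
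\begin{equation}\label{choice}
m_j\ge T_{j-1}^3,\qquad \tfrac12\,16^{-j}\pi_j\ge2\tau_{T_j}+T_j^{-1},\qquad jm_je^{-T_j\pi_j/8}\le1/j,
\end{equation}
and, under (E), $K_{T_j}\ge jm_j$.

Split $\{f_i\}$ into groups $F_j$ of sizes $m_j$. Let $w_t$ be iid, equal to each $f\in F_j$ with probability $\pi_j$, and let $J_t$ be the index of the group containing $w_t$. Independently, take independent stationary Markov chains $\{V_{tj}\}_t$ on $\{4^{-j},-1\}$. The marginal law of $V_{tj}$ is the one with mean zero, so $\E V_{tj}^2=4^{-j}$ and $\PP(V_{tj}=4^{-j})\ge4/5$. At each step, the chain is redrawn from this law with probability $1/T_j$ and otherwise stays where it is. Define
\[
Y_t=\zeta_tw_t,\qquad X_t=V_{t,J_t}Y_t .
\]
Both have norm at most one. All sample and population covariance operators are diagonal in $\{f_i\}$. We have $C_{XY}=0$, and $Cf=4^{-j}\pi_jf$ for $f\in F_j$.

We check Assumption \ref{a2}. Given the chains, the observations are independent and bounded, so each sample operator is within $O_p(T^{-1/2})$ of its conditional mean. The conditional mean minus the population operator acts on $F_j$ as the scalar $\pi_j(T^{-1}\sum_tV_{tj}^l-\E V_{1j}^l)$, where $l=0,1,2$ for the three operators. The autocovariances of $V_{tj}^l$ are at most $(1-1/T_j)^{|h|}$ at lag $h$. The expected squared operator norm of the difference is therefore at most $\sum_j2\pi_j^2T_j/T\le1/T$. So the process belongs to $\mathcal P_1$.

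Let $T=T_j$. A binomial variable with mean $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$. Hence, with probability at least $1-1/j$, each vector in $F_1,\dots,F_j$ is drawn at least $T\pi_j/2$ times. The probability that some vector in a later group is drawn twice is at most $T^2/m_{j+1}\le1/T$. Outside these exceptional events, \eqref{choice} shows that the eigenvalues of $\hC$ are at least $2\tau+1/T$ on the first $j$ groups and at most $1/T$ elsewhere. The weights on $F_j$ then equal one under (E) and are at least $1/2$ under (F).

With probability at least $\frac45(1-1/T)^{T-1}\ge4/(5e)$, we have $V_{tj}=4^{-j}$ for all $t\le T$. Then $\hC_{XY}f=4^j\hC f$ for $f\in F_j$. On the intersection of these events, $\|\hA f\|\ge4^j/2$ for $f\in F_j$, and
\[
L(\hA)\ge\|\hA C^{1/2}\|_2^2\ge m_j\,4^{-j}\pi_j\,16^j/4=2^{j-2}.
\]
The probability of this intersection has lower limit at least $4/(5e)$.
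\end{proof}

\begin{proof}[Proof of Theorem \ref{fore}]
(i) Let $A$ be an OLPO, so $C_{XY}=AC$. The identity $\hA=A\widehat Q+(\hC_{XY}-A\hC)\hC_q^{-1}$ shows that $\|\hA\|_\infty=O_p(1)$. By Theorem \ref{out} and \eqref{pyth}, $(\hA-A)v_j\to_p0$ whenever $\lambda_j>0$. Hence
\[
\|(\hA-A)X_{T+1}\|\le\|X_{T+1}\|\sum_{j\le k}\|(\hA-A)v_j\|+\|\hA-A\|_\infty\Big\|\sum_{j>k}\langle X_{T+1},v_j\rangle v_j\Big\|
\]
is bounded by a negligible array. Since $AX_{T+1}=\tY_{T+1}$, this proves (i).

For (ii) and (iii), note that $\|(\hC_{XY}-C_{XY})\hC_q^{-1}\|_\infty=O_p(T^{-1/2}/\tau)=o_p(1)$. We may therefore replace $\hA$ by $C_{XY}\hC_q^{-1}$. Take $T$ large enough that $\tau\le1$, complexify $\HH$, and write $R_M(z)=(z-M)^{-1}$. Let $z$ be at distance at least $\tau/8$ from the spectrum $\operatorname{sp}C$, which contains zero. For $M,M'\in\mathcal N$, the resolvent identity gives
\begin{equation}\label{resolvent}
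R_M(z)-R_{M'}(z)=R_C(z)E(z)R_C(z),\qquad\|E(z)\|_\infty\le4\|M-M'\|_\infty .
\end{equation}
Indeed, $E=\{I-(M-C)R_C\}^{-1}(M-M')\{I-R_C(M'-C)\}^{-1}$, and both inverses have norm at most two.

(ii) Put $\Phi(M)=C_{XY}\{(M+\tau)^{-1}-(C+\tau)^{-1}\}$. By \eqref{resolvent} at $z=-\tau$ and $C_{XY}=GC^{1/2}$, the left side of \eqref{lip} is at most $4\|G\|_2\tau^{-1}\|M-M'\|_\infty$. Lemma \ref{chain} gives $\Phi(\hC)X_{T+1}\to_p0$. It remains to note that
\[
\E\|C_{XY}(C+\tau)^{-1}X_{T+1}-\tY_{T+1}\|^2=\sum_j\Big(\frac{\tau}{\lambda_j+\tau}\Big)^2\|g_j\|^2\to0 .
\]

(iii) The index $k_T$ is a discontinuous function of $\hC$. We therefore construct one map $\Phi$ that controls all its possible values. Let
\[
\Omega=\{z\in\mathbb C:|z|<\lambda_1+3,\ \operatorname{dist}(z,\operatorname{sp}C)>\tau/8\},\qquad H_M(z)=z^{-1}C_{XY}\{R_M(z)-R_C(z)\},
\]
and give $\Omega$ the area measure $\nu$. For $z\in\Omega$ and $\lambda\in\operatorname{sp}C$, both $|z|$ and $|z-\lambda|$ exceed $\tau/8$, and $\lambda\le|z|+|z-\lambda|$. Hence
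\[
\frac{\lambda+\tau}{|z-\lambda|^2}\lesssim\frac{|z|}{\tau^2},\qquad\frac{\lambda}{|z|\,|z-\lambda|^2}\le\frac2{|z-\lambda|^2}+\frac1{|z|^2}.
\]
The first inequality bounds $\|R_C(z)W\|_\infty^2$. The right side of the second has integral $O(\log T)$ over $\Omega$, uniformly in $\lambda$. By \eqref{resolvent},
\begin{align*}
\int_\Omega\|\{H_M(z)-H_{M'}(z)\}W\|_2^2\,d\nu
&\lesssim\frac{\|M-M'\|_\infty^2}{\tau^2}\sum_j\|g_j\|^2\int_\Omega\frac{\lambda_j\,d\nu}{|z|\,|z-\lambda_j|^2}\\
&\lesssim\frac{\|M-M'\|_\infty^2}{\tau^2}\log T .
\end{align*}
Thus $\Phi(M)x=(\log T)H_M(\cdot)x$, with values in the vector-valued space $L^2(\nu)$, satisfies \eqref{lip}. Lemma \ref{chain} yields
\begin{equation}\label{area}
(\log T)\,\|H_{\hC}(\cdot)X_{T+1}\|_{L^2(\nu)}\to_p0 .
\end{equation}

Work on the event that $\hC\in\mathcal N$ and $k_T\ge1$, whose probability tends to one. A sample gap of at least $\tau$ at index $k$ implies $\lambda_k-\lambda_{k+1}\ge\tau/2$. It follows that $k\tau/2\le\sum_j\min\{\lambda_j,\tau/2\}=o(1)$, so the cap is inactive for large $T$. Let $k=k_T$ and $\mu=(\lambda_k+\lambda_{k+1})/2$. Let $\mathcal C$ be the positively oriented rectangle with vertices $\mu\pm\mathrm i$ and $\lambda_1+1\pm\mathrm i$. It encloses exactly the first $k$ eigenvalues of both $C$ and $\hC$, and it does not enclose zero. By the residue theorem,
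\[
C_{XY}\hC_q^{-1}-A_{k_T}=\frac1{2\pi\mathrm i}\oint_{\mathcal C}H_{\hC}(z)\,dz .
\]
For $z\in\mathcal C$, put $\rho(z)=\frac12\max\{\tau/4,|\operatorname{Im}z|\}$. Since $\operatorname{dist}(z,\operatorname{sp}C)\ge2\rho(z)$, the open disc with center $z$ and radius $\rho(z)$ lies in $\Omega$, where $H_{\hC}$ is holomorphic. The mean value property and the Cauchy--Schwarz inequality give
\[
\|H_{\hC}(z)x\|\le\rho(z)^{-1}\|H_{\hC}(\cdot)x\|_{L^2(\nu)} .
\]
Also $\oint_{\mathcal C}\rho(z)^{-1}|dz|\lesssim\log T$, uniformly in $k$. With \eqref{area}, this proves $\|(\hA-A_{k_T})X_{T+1}\|\to_p0$.

It remains to compare $A_{k_T}X_{T+1}$ with $\tY_{T+1}$. If $C$ has finite rank, they are equal with probability tending to one. Otherwise $k_T\to_p\infty$, by the first step in the proof of Theorem \ref{main}. The law of $\sup_{k\ge m}\|A_kX_{T+1}-\tY_{T+1}\|$ does not depend on $T$. If the series for $\tY_1$ converges almost surely, this supremum tends to zero in probability as $m\to\infty$, and (P3) follows.

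In general, put $\omega_j=\max_{i\ge j}(\lambda_i-\lambda_{i+1})$ and $\eta_T=T^{-1/2}\log T$. For large $T$, define
\[
k_T^-=\max\{j:\omega_j\ge\tau_T+\eta_T\},\qquad k_T^+=\max\{j:\omega_j\ge\tau_T-\eta_T\}.
\]
These are nonrandom, $k_T^-\to\infty$, and $k_T^+\le T$ eventually. With probability tending to one, $k_T^-\le k_T\le k_T^+$. Also $A_{k_T^-}X_{T+1}-\tY_{T+1}\to0$ in mean square.

The Rademacher--Menshov inequality (Doob, 1953, Chapter IV, Section 4) states that orthogonal real random variables $U_1,\dots,U_n$ satisfy $\E\max_{k\le n}(\sum_{j\le k}U_j)^2\le(2+\log_2n)^2\sum_j\E U_j^2$. Applying it to each coordinate and summing gives
\[
\E\max_{k_T^-\le k\le k_T^+}\|(A_k-A_{k_T^-})X_{T+1}\|^2\lesssim\alpha_T:=(\log T)^2\sum_j\|g_j\|^2\,1\{|\omega_j-\tau_T|\le\eta_T\}.
\]
For $N\le T\le2N$, consecutive values of $\tau_T$ differ by at least a constant times $N^{-1-\gamma}$. Each $j$ is therefore counted for $O(N^{1/2+\gamma}\log N)$ such values of $T$, uniformly in $j$. Hence
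\[
\frac1N\sum_{T=N}^{2N}\alpha_T\lesssim N^{\gamma-1/2}\log^3N .
\]
By Markov's inequality, the set $\{T:\alpha_T\le1/\log T\}$ has density one. Along this set, (P3) holds.
\end{proof}

\begin{proof}[Proof of Proposition \ref{imp}]
Suppose that the chosen property holds for all the processes described. Consider \eqref{family} with $a_i=4^{-i}$. Put $\widehat\Sigma_T=\hL(\hB)$ in the case of (P1), and $\widehat\Sigma_T=1-\langle\hB a,u\rangle$ otherwise. By Lemma \ref{iid}, $\widehat\Sigma_T\to_p\Sm$ under each of the laws below.

Let $\PP_j$ be the law with $d_i=2^{-i}$ for $i<j$ and $d_i=0$ for $i\ge j$. It depends only on $p_1,\dots,p_{j-1}$, admits an OLPO, and has $\Sm=0$. Recursively choose $T_j>T_{j-1}$, with $T_0=1$, such that $\PP_j(\widehat\Sigma_{T_j}\le1/2)\ge1-2^{-j}$, and then set $p_j=2^{-j-1}/T_j$.

Let $\PP_\infty$ be the law with these $p_i$ and $d_i=2^{-i}$ for all $i$. By Lemma \ref{iid}(ii) with $s=1$, it admits an OLPO and has $\Sm\ge3/4$. The first $T_j$ observations under $\PP_j$ and $\PP_\infty$ can be coupled to agree with probability at least $1-T_j\sum_{i\ge j}p_i\ge1-2^{-j}$. Thus $\PP_\infty(\widehat\Sigma_{T_j}\le1/2)\to1$, a contradiction.
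\end{proof}

\begin{proof}[Proof of Corollary \ref{target}]
The projection $\widehat\Pi$ minimizes $\|(I-P)Y\|_T$ over orthogonal projections $P$ of rank at most $\ell_T$. Once $\ell_T\ge k$,
\[
\hL(\widehat\Pi\hA)=\|\widehat\Pi(Y-\hA X)\|_T^2+\|(I-\widehat\Pi)Y\|_T^2\le\hL(\hA)+\|(I-P_k)Y\|_T^2 .
\]
The last term is negligible, and $\|\widehat\Pi\hA\|_\infty\le\|\hA\|_\infty$. Proposition \ref{gen} now applies as in the proof of Theorem \ref{main}.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aue, A., Norinho, D.~D., and H\"ormann, S. (2015). On the prediction of stationary functional time series. \emph{J. Amer. Statist. Assoc.}, 110, 378--392.
\item Bahadur, R.~R. and Savage, L.~J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.}, 27, 1115--1122.
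\item Baker, C.~R. (1973). Joint measures and cross-covariance operators. \emph{Trans. Amer. Math. Soc.}, 186, 273--289.
\item Bosq, D. (2000). \emph{Linear Processes in Function Spaces}. Springer.
\item Bosq, D. (2007). General linear processes in Hilbert spaces and prediction. \emph{J. Statist. Plann. Inference}, 137, 879--894.
\item Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. \emph{J. Mach. Learn. Res.}, 2, 499--526.
\item Cardot, H., Mas, A., and Sarda, P. (2007). CLT in functional linear regression models. \emph{Probab. Theory Related Fields}, 138, 325--361.
\item Doob, J.~L. (1953). \emph{Stochastic Processes}. Wiley.
\item D\"orsek, P. (2026). A Hilbert space perspective on the virtue of complexity in return prediction. arXiv:2612.47386.
\item Engl, H.~W., Hanke, M., and Neubauer, A. (1996). \emph{Regularization of Inverse Problems}. Kluwer.
\item H\"ormann, S. and Kidzi\'nski, \L. (2015). A note on estimation in Hilbertian linear models. \emph{Scand. J. Stat.}, 42, 43--62. Theorem numbering as in arXiv:1208.2895.
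\item Lin, J., Rudi, A., Rosasco, L., and Cevher, V. (2020). Optimal rates for spectral algorithms with least-squares regression over Hilbert spaces. \emph{Appl. Comput. Harmon. Anal.}, 48, 868--890.
\item Mas, A. and Roche, A. (2026). Minimax prediction in the functional autoregressive model. arXiv:2607.04823.
\item Mohri, M. and Rostamizadeh, A. (2010). Stability bounds for stationary $\varphi$-mixing and $\beta$-mixing processes. \emph{J. Mach. Learn. Res.}, 11, 789--814.
\item Mollenhauer, M., M\"ucke, N., and Sullivan, T.~J. (2022). Learning linear operators: Infinite-dimensional regression as a well-behaved non-compact inverse problem. arXiv:2211.08875.
\item Nobel, A.~B. (1999). Limits to classification and regression estimation from ergodic processes. \emph{Ann. Statist.}, 27, 262--273.
\item Seo, W.-K. (2024). Optimal linear prediction with functional observations: Why you can use a simple post-dimension reduction estimator. arXiv:2401.06326.
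\end{list}
\end{document}
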